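# Which Subgradient Does Convex Least Squares Choose at a Corner?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradients of the least squares estimator of a convex regression function are known to approach the subdifferential of that function. We ask which elements of the subdifferential they reach at a corner, that is, a point where the subdifferential has nonempty interior. With Gaussian errors, the answer depends on the dimension $d$. If $d\le3$, then almost surely every subgradient is a limit point. This follows from a functional law of the iterated logarithm, in which the largest errors are governed by the Santaló point of the subdifferential. If $d\ge4$, the estimated gradient eventually stays a fixed distance inside the subdifferential. The error at the corner is then eventually positive, and its exact order is $n^{-2/(3d)}$ when $d\ge5$.

## 1 Introduction

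Let $\mathfrak X\subset\mathbb R^d$ be a convex body, and suppose that we observe
$$Y_i=\phi(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $X_i\in\mathfrak X$ and $\phi$ is an unknown convex function. Write $\hat\phi_n$ for the least squares estimator over all convex functions. Seijo and Sen (2011, Theorem 3.1) proved that, almost surely, $\hat\phi_n\to\phi$ uniformly on compact subsets of the interior of $\mathfrak X$. For directional derivatives at an interior point $x_0$ they obtained the one-sided statement
$$\limsup_{n\to\infty}\hat\phi_n'(x_0;u)\le\phi'(x_0;u)\qquad\text{almost surely.}\tag{1}$$
Equivalently, the subgradients of $\hat\phi_n$ at $x_0$ accumulate only in the subdifferential $\partial\phi(x_0)$.

If $\phi$ is differentiable at $x_0$, this settles the matter. Otherwise it leaves a question. Under a continuous design, $x_0$ eventually lies inside a single affine piece of $\hat\phi_n$, so the estimator reports one gradient $\hat p_n$ where the truth has a whole set of them. Where in that set does $\hat p_n$ go? In particular, is (1) an equality?

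We study this question at *corners*, the points where $\partial\phi(x_0)$ has nonempty interior. Every kink of a univariate function is a corner. So are the vertices of a piecewise affine function and the apex of a norm. Our answer is that **at a corner, equality holds in (1) if and only if $d\le3$.**

On the line, the local behavior of the estimator has been studied at length. Mammen (1991) and Groeneboom, Jongbloed and Wellner (2001) treat points of positive curvature. Chen and Wellner (2016) and Ghosal and Sen (2017) treat flat and degenerate points. The uniform bound of Dümbgen, Freitag and Jongbloed (2004) allows kinks and gives the rate $(\log n/n)^{1/3}$ there. The result closest in spirit to our first theorem is the law of the iterated logarithm of Dümbgen, Wellner and Wolff (2016) for Grenander's estimator, which also starts from a local form of Strassen's theorem.

In several dimensions, the literature we know concerns consistency, global losses and the boundary. Lim and Glynn (2012) give another consistency theorem, and Han and Wellner (2016) give risk bounds. Kur, Gao, Guntuboyina and Sen (2024) show that least squares has suboptimal risk for $d\ge5$. Two recent preprints (arXiv:2612.35456 and arXiv:2612.45956) continue the study of risk, the first with lower bounds on the squared bias for $d\ge4$. Liao, Dai, Lim and Kuosmanen (2024) show that the fitted subgradients are unbounded in probability near the boundary. None of these results determines the error at a given interior point. For our question that error is needed without any logarithmic loss.

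The role of the dimension can be explained informally. Rounding the corner off at scale $h$ involves about $N=nh^d$ observations and adds about $Nh^2$ to the sum of squares. In return, the rounded part can fit some noise. If $d\le3$, the gain is of order $h\sqrt N$ and is random, so chance decides the shape of the fit. If $d\ge4$, the gain exceeds its own fluctuations, and rounding always pays.

The main work is to show that distant observations cannot overturn this picture. We pull the graph of the estimator down at the corner and prove that the affected region stays at scale $h$. The argument needs no smoothness of $\phi$ and no constraint on the estimator.

Our results have limits. They assume Gaussian errors, and they do not cover ridges, where the subdifferential has intermediate dimension. For $d\ge4$ we do not decide whether $\hat p_n$ converges. For $d=4$ we give the rate implicitly and only bracket its logarithmic factor.

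Section 2 describes the perturbations that we use. Section 3 states the main results and derives them from a sequence of lemmas, which are proved in Section 4. The Appendix contains estimates for Gaussian sums.

## 2 Finite sample properties

We write $B_r$ for the closed ball of radius $r$ about the origin and $Q_r=[-r,r]^d$. For a set $A$, we denote its volume by $|A|$, the supremum norm on it by $\|\cdot\|_A$, and its polar by
$$A^*=\{x:\langle p,x\rangle\le1\text{ for all }p\in A\}.$$
A *box* is a parallelepiped. The *cluster set* of a sequence is the set of its subsequential limits.

As in Seijo and Sen (2011), $\hat\phi_n$ is the largest convex function that takes the least squares fitted values. It is polyhedral, and it is finite exactly on the convex hull of the design. By their Lemma 2.4, every convex $\psi$ that is finite on this hull satisfies
$$\sum_{i=1}^n\big(\psi(X_i)-\hat\phi_n(X_i)\big)\big(Y_i-\hat\phi_n(X_i)\big)\le0.\tag{2}$$

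To raise a convex function, we take its maximum with another one. To lower it, we use the operation known in polytope theory as pulling.

Let $\Psi$ be a polyhedral convex function whose domain is a compact neighborhood of $0$. Put $\tau=\Psi(0)$ and let $t<\tau$. For a unit vector $u$, let $\rho_t(u)$ be the smallest minimizer of
$$r\mapsto\frac{\Psi(ru)-t}{r},\qquad r>0,\tag{3}$$
and let $\Xi_t(u)$ be the minimum. Extend $\Xi_t$ to $\mathbb R^d$ by positive homogeneity. Define
$$\Omega_t=\{ru:|u|=1,\ 0\le r<\rho_t(u)\},\qquad
v_t=\begin{cases}\Psi-t-\Xi_t&\text{on }\Omega_t,\\0&\text{elsewhere.}\end{cases}$$
Thus $\Psi-v_t$ is obtained by pulling the graph down to height $t$ at the origin. For $t\ge\tau$ the function (3) is nondecreasing, and we put $\rho_t=0$, $\Omega_t=\emptyset$ and $v_t=0$.

**Lemma 2.1.** *Let $t<\tau$.*

1. *The functions $\Psi-v_t$, $\Xi_t+v_t$ and $\Xi_t$ are convex, and (3) is nondecreasing for $r\ge\rho_t(u)$.*
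2. *The function $v_t$ is nonincreasing along rays, and $0\le v_t(ru)\le(\tau-t)(1-r/\rho_t(u))_+$.*
3. *If $t<t'<\tau$, then $\Omega_{t'}\subset\Omega_t$ and $v_t(ru)\ge(t'-t)(1-r/\rho_{t'}(u))_+$.*
4. *If $\Psi\le t+L\Lambda$ on the sphere of radius $\Lambda$, then $\Xi_t$ and $\Xi_t+v_t$ are $L$-Lipschitz on all of $\mathbb R^d$.*

**Proof.** The function $(x,\lambda)\mapsto t+\lambda(\Psi(x/\lambda)-t)$ is jointly convex for $\lambda>0$. In particular, (3) is convex in $1/r$, so it decreases up to $\rho_t(u)$ and is nondecreasing afterwards. The infima over $\lambda\le1$, over $\lambda\ge1$ and over all $\lambda$ are therefore $\Psi-v_t$, $t+\Xi_t+v_t$ and $t+\Xi_t$. This proves part 1.

Along a ray, $v_t$ is convex and nonnegative, starts at $\tau-t$, and vanishes from $\rho_t(u)$ on. This gives part 2.

Evaluating (3) at $\rho'=\rho_{t'}(u)$ gives $\Xi_t(u)\le\Xi_{t'}(u)+(t'-t)/\rho'$. Since $\Psi\ge t'+\Xi_{t'}$, we get
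$$\Psi(ru)-t-\Xi_t(ru)\ge(t'-t)(1-r/\rho'),$$
which proves part 3. In part 4, both functions are finite, convex and at most $\tau-t+L|x|$ everywhere, so they are $L$-Lipschitz. $\square$

## 3 The estimator at a corner

### 3.1 Assumptions

- **(A1)** The $X_i$ are i.i.d. with a density $f_X$ on the convex body $\mathfrak X$. This density is bounded away from zero and infinity on $\mathfrak X$ and is continuous at the interior point $x_0$.
- **(A2)** The $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the design.
- **(A3)** The function $\phi:\mathbb R^d\to\mathbb R$ is convex, and $K=\partial\phi(x_0)$ has nonempty interior.

These conditions imply those of the consistency theorem quoted in the Introduction. Put
$$H(x)=\phi'(x_0;x)=\max_{p\in K}\langle p,x\rangle.$$
Almost surely, $x_0$ lies on no hyperplane spanned by design points. Hence $\hat p_n=\nabla\hat\phi_n(x_0)$ exists for all large $n$. The letters $c$ and $C$ denote positive nonrandom constants, which may depend on the model and change from line to line.

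### 3.2 Main results

For a scale $h_n$, consider the magnified estimator
$$\Psi_n(x)=\frac{\hat\phi_n(x_0+h_nx)-\phi(x_0)}{h_n}.$$
Convergence of functions will mean uniform convergence on compact sets. Let
$$V_K=\min_{p\in K}|(K-p)^*|.$$
The unique minimizer is the Santaló point of $K$.

**Theorem 3.1.** *Assume (A1)–(A3), let $d\le3$, and take*
$$h_n=\left(\frac{2\sigma^2\log\log n}{nf_X(x_0)}\right)^{1/(d+2)}.$$
*The following statements hold with probability one.*

1. *Every subsequence of $(\Psi_n)$ has a convergent subsequence, and the cluster set is*
$$\mathcal S=\Big\{\Psi:\mathbb R^d\to\mathbb R\text{ convex}:\ \int(\Psi-H)^2\,dx\le1\Big\}.$$
2. *With the convention $0\cdot\infty=0$, the cluster set of $(\Psi_n(0),\hat p_n)$ is*
$$\Big\{(t,p)\in[0,\infty)\times K:\ t^{d+2}\,|(K-p)^*|\le\tbinom{d+2}{2}\Big\}.$$
3. *The cluster set of $\hat p_n$ is $K$, so equality holds in (1) for every $u$. Moreover,*
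$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{\frac1{d+2}}\big(\hat\phi_n(x_0)-\phi(x_0)\big)=\left(\frac{(d+1)(d+2)\sigma^2}{f_X(x_0)\,V_K}\right)^{\frac1{d+2}},$$
*and the corresponding lower limit is $0$.*

For fixed $t>0$, the sets of gradients in part 2 are the Santaló regions of Meyer and Werner (1998). The larger the error, the more tightly the gradient is confined. Along any subsequence that attains the upper limit, $\hat p_n$ converges to the Santaló point. At a univariate kink where the slope jumps by $J$, the constant in part 3 is $(3\sigma^2J/(2f_X(x_0)))^{1/3}$.

**Theorem 3.2.** *Assume (A1)–(A3) and let $d\ge4$. For $d\ge5$ take $h_n=n^{-2/(3d)}$. For $d=4$ take the sequence defined in (4) below, which satisfies*
$$c\,n^{-1/6}(\log n)^{1/6}\le h_n\le C\,n^{-1/6}(\log n)^{1/3}.$$
*Then, with probability one, for all large $n$,*
$$ch_n\le\hat\phi_n(x_0)-\phi(x_0)\le Ch_n\qquad\text{and}\qquad\hat p_n+B_c\subset K.$$
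*In particular, (1) is strict for every $u\ne0$.*

A local average estimates $\phi(x_0)$ at rate $n^{-1/(d+2)}$. For $d\ge5$, least squares is therefore slower by a power of $n$ at every corner.

Theorem 3.1 also shows how much the subgradient inequality must be relaxed to recover all of $K$ from one fit. Let $\partial_\varepsilon\hat\phi_n(x_0)$ be the set of $p$ such that
$$\hat\phi_n(x)\ge\hat\phi_n(x_0)+\langle p,x-x_0\rangle-\varepsilon\qquad\text{for all }x.$$

**Corollary 3.1.** *In the setting of Theorem 3.1, put $\lambda_*=\big(\binom{d+2}2/V_K\big)^{1/(d+2)}$. Almost surely, $\partial_{\lambda h_n}\hat\phi_n(x_0)$ converges to $K$ in Hausdorff distance if $\lambda>\lambda_*$, and fails to do so if $0\le\lambda<\lambda_*$.*

### 3.3 Proof of the main results

**Step I: rescaling.** The estimator commutes with translations and with the addition of affine functions. We may thus assume that $x_0=0$, that $\phi(0)=0$, and that $0$ is interior to $K$. Then $H(x)\ge c|x|$. After changing $\phi$ outside $\mathfrak X$, we may also assume that it is Lipschitz on $\mathbb R^d$.

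Let $W_M(f)=\sum_i\zeta_if(U_i)$, where the $U_i$ form a Poisson process of intensity $M$ on $\mathbb R^d$ and the $\zeta_i$ are independent standard normal variables. Let $\mathcal B$ be the class of functions $\beta$ with compact support in $(0,1)^d$ such that $\beta+|x|^2$ is convex. Restriction to coordinate lines shows that $|\beta|\le1$. Define
$$\Gamma(M)=\mathbf E\sup_f|W_M(f1_{[0,1]^d})|,\qquad G(M)=\mathbf E\sup_{\beta\in\mathcal B}W_M(\beta),$$
where $f$ ranges over the convex functions on $[0,1]^d$ bounded by $1$ in absolute value. Both quantities are estimated in Lemma A.1.

For $d=4$ and large $n$, choose $h_n$ with $nh_n^d\ge1$ and
$$nh_n^{d+1}=G(nh_n^d).\tag{4}$$
By Lemma A.1, a solution exists, obeys the bounds in Theorem 3.2, and changes by a bounded factor when $n$ does. For $d\ge5$, the stated $h_n$ satisfies (4) up to constants.

Attach to the observations the arrival times $T_1<T_2<\cdots$ of an independent Poisson process of rate one. Put $n_k=\exp(k/\log k)$, so that $n_{k+1}/n_k\to1$ and $\log\log n_k\sim\log k$. Given a large $n$, define $k$, $h$ and $N$ by
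$$n_k<T_n\le n_{k+1},\qquad h=h_{n_k},\qquad N=n_kf_X(0)h^d.$$
Almost surely, $h/h_n\to1$ if $d\le3$ and $h\asymp h_n$ if $d\ge4$. We may therefore define $\Psi_n$ with $h$ in place of $h_n$.

Fix the exponents
$$a=\frac1{2d},\qquad b=\frac1{12d},\qquad\alpha=\min\Big\{\frac12,\frac2{d+1}\Big\}.$$
In every dimension, $h$ lies between two negative powers of $n$. By Lemma A.1,
$$N\ge ch^{-\max(2,d/2)},\qquad Nh\ge c\sqrt{N\log k},\qquad\Gamma(\lambda N)\le C\lambda^{1-a}Nh\quad(\lambda\ge1).\tag{5}$$

Put $D=\mathfrak X/h$, $\Phi_n=\phi(h\,\cdot)/h$ and $e_n=\Psi_n-\Phi_n$. Then $\Phi_n$ is $C$-Lipschitz, $\Phi_n\ge H$, and $\Phi_n\to H$. Define
$$\mu(f)=\frac1N\sum_{i\le n}f(X_i/h),\qquad\eta(f)=\frac1{Nh}\sum_{i\le n}\epsilon_if(X_i/h).$$
We write $\eta_k$ for the second expression with the sum restricted to $T_i\le n_k$. Inequality (2) becomes
$$\eta(w)\le\mu(we_n)\qquad\text{whenever }w\text{ is finite and }\Psi_n+w\text{ is convex.}\tag{6}$$

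Choose $r_0$ with $B_{4r_0}\subset\mathfrak X$ and put $\Lambda=r_0/h$. By consistency, almost surely for all large $n$,
$$|\Psi_n(0)|\le\Lambda\qquad\text{and}\qquad\Psi_n\text{ is }C\text{-Lipschitz on }B_{2\Lambda}.\tag{7}$$
In particular $\Psi_n\ge-C\Lambda$ on $D$. From now on, the objects of Section 2 refer to $\Psi_n$. By Lemma 2.1(4), $\Xi_t$ and $v_t$ are $C$-Lipschitz for $0<t<\tau$.

**Step II: the design and the noise.** Call a convex subset of $B_{h^{-2}}$ *thick* if it contains a ball of radius $h^a$. For each $j\ge1$, let $\mathcal P_j$ be a fixed family of at most $C^j$ pairs $(A,P)$, where $P$ is a box and $A\subset P$ is a Borel set. The families we need are specified in Section 4.

**Lemma 3.1.** *With probability one, parts 1–3 hold for all large $n$, and the limits in part 4 hold.*

1. *Every thick set $A$ satisfies $\mu(A)\le C|A|$. If $A\subset D$, it also satisfies $\mu(A)\ge c|A|$.*
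2. *If $A\subset D$ is thick and $A'\subset A$ is convex, then $|\eta(A')|\le h^{3b}|A|\,(h|A|)^{-\alpha}$.*
3. *If $2^j\le h^{-2}$, $(A,P)\in\mathcal P_j$ and $f$ is convex on $P$, then*
$$|\eta(f1_A)|\le C\sqrt j\,(1+|P|)^{1-a}\|f\|_P.$$
4. *The measure $\mu$ converges vaguely to Lebesgue measure. For every $R$, $(\eta-\eta_k)(f1_{Q_R})\to0$ uniformly over convex $f$ with $\|f\|_{Q_R}\le1$.*

Steps III–V are deterministic, on the event where (7), consistency and Lemma 3.1 hold.

**Step III: the estimator cannot be too low along a long segment.**

**Lemma 3.2.** *The following holds for all large $n$. Let $\ell\le\Phi_n$ be affine, and let $s>0$ and $R\ge2$. If $\Psi_n\le\ell-s$ on a segment of length $l\ge0$ in $B_R$, then*
$$s(1+l)\le CR^{1-b}.$$

**Step IV: pulling is a local operation.** This is the central estimate.

**Lemma 3.3.** *We have $|\Psi_n(0)|\le C$ for all large $n$. For every $t>0$ there is a nonrandom $R_t$ such that $\Omega_t\subset B_{R_t}$ for all large $n$.*

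**Step V: the shape of the limits.** By (7) and Lemma 3.3, every subsequence of $(\Psi_n)$ has a convergent subsequence.

**Lemma 3.4.** *Suppose that $\Psi_n\to\Psi$ along a subsequence. Then*
$$0\le\Psi-H\le\Psi(0)\le C,\qquad\Psi-H\le t\ \text{ outside }B_{R_t}\quad(t>0).$$
*Moreover, for any $C_1,\varepsilon>0$ there is a ball outside which $\Psi_n\ge C_1+(1-\varepsilon)H$ for all large $n$ in the subsequence.*

**Step VI: dimensions one to three.** Write $\eta\to g$ if $\eta(f1_{Q_R})\to\int_{Q_R}fg$ for every integer $R$, uniformly over each bounded, equi-Lipschitz family of convex functions on $Q_R$. The next lemma is a local form of the theorem of Strassen (1964). Einmahl and Mason (1997) give results of this type, and we include a proof for our setting.

**Lemma 3.5.** *Let $d\le3$. Almost surely, every subsequence has a further subsequence along which $\eta\to g$ for some $g$ with $\|g\|_2\le1$. Every such $g$ is the limit along some subsequence.*

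*Proof of Theorem 3.1.* Take a subsequence along which $\Psi_n\to\Psi$ and $\eta\to g$, and put $e=\Psi-H$. Fix $t\in(0,1)$. Along a further subsequence, $v_t$ converges to a function $\bar v_t\ge0$ supported in $B_{R_t}$.

The function $e-\bar v_t$ is convex along rays, tends to zero at infinity, and is at most $t$ at the origin. Hence
$$0\le e-\bar v_t\le t.\tag{8}$$
Passing to the limit in (6) with $w=-v_t$ gives
$$\int\bar v_t^2\le\int\bar v_te\le\int\bar v_tg.$$
Thus $\|\bar v_t\|_2\le1$. Letting $t\to0$, we obtain $\|e\|_2\le1$ by Fatou's lemma, so $\Psi\in\mathcal S$.

Conversely, let $F\in\mathcal S$ and put $g=F-H$. Averaging over unit balls gives $F\le H+C$, so $F$ is Lipschitz. Being Lipschitz and square integrable, $g$ tends to zero at infinity. It is convex along rays, so $g\ge0$.

Choose a subsequence with $\eta\to g$ and $\Psi_n\to\Psi$, and apply (6) to
$$w=\max\{\Psi_n-v_t,(1-t)F\}-\Psi_n.$$
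By Lemmas 3.3 and 3.4, this perturbation vanishes outside a fixed ball. Its limit $w_t$ therefore satisfies $\int w_t(g-e)\le0$. By (8), $-e\le w_t\le g$, and $w_t\to g-e$ as $t\to0$. Dominated convergence gives $\int(g-e)^2\le0$. Thus $\Psi=F$, which proves part 1.

For $p\in K$ and $t>0$, integration over level sets gives
$$\int\big(t+\langle p,x\rangle-H(x)\big)_+^2\,dx=|(K-p)^*|\int_0^t2(t-s)s^d\,ds=\frac{t^{d+2}|(K-p)^*|}{\binom{d+2}2}.\tag{9}$$
Suppose that $(\Psi_n,\hat p_n)\to(\Psi,p)$ along a subsequence, and put $t=\Psi(0)$. Then
$$\max\{H,t+\langle p,\cdot\rangle\}\le\Psi\le H+t.$$
So $p\in K$, and (9) places $(t,p)$ in the set of part 2.

Conversely, take $(t,p)$ in that set with $t>0$. By (9), $\max\{H,t+\langle p,\cdot\rangle\}$ belongs to $\mathcal S$. It is affine near the origin, so $(\Psi_n(0),\hat p_n)\to(t,p)$ along a subsequence. The points with $t=0$ follow because a cluster set is closed. This proves part 2, and part 3 is immediate from it. $\square$

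*Proof of Corollary 3.1.* Consider a subsequence with $\Psi_n\to\Psi$, so that $\Psi(0)\le\lambda_*$. The relaxed subdifferentials are uniformly bounded. Any limit $p$ of their elements satisfies
$$\Psi(0)-\lambda+\langle p,\cdot\rangle\le\Psi\le H+\Psi(0),$$
and hence lies in $K$.

Let $\lambda>\lambda_*$ and let $p$ be interior to $K$. Then $p$ eventually satisfies the relaxed subgradient inequality. Outside a fixed ball this follows from the last assertion of Lemma 3.4, and inside it follows from $\Psi\ge H$. This proves Hausdorff convergence.

If $\lambda<\lambda_*$, choose the subsequence so that $\Psi(0)=\lambda_*$. Evaluate the display on a sphere where $\Psi-H\le(\lambda_*-\lambda)/2$. It shows that all limits $p$ stay a fixed distance inside $K$. $\square$

**Step VII: dimensions four and higher.**

**Lemma 3.6.** *Let $d\ge4$. There are constants $\delta,R>0$ such that, almost surely, $\|\Psi_n-H\|_{Q_{2R}}>\delta$ for all large $n$.*

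*Proof of Theorem 3.2.* By Lemmas 3.4 and 3.6, every subsequential limit $(\Psi,p)$ of $(\Psi_n,\hat p_n)$ satisfies $\delta\le\Psi(0)\le C$. This proves the first assertion. With $r=R_{\delta/2}+1$ and $|u|=1$, we also have
$$\delta+r\langle p,u\rangle\le\Psi(ru)\le rH(u)+\delta/2.$$
Therefore $p+B_{\delta/(2r)}\subset K$, which proves the second assertion. $\square$

## 4 Proofs of the lemmas

The family $\mathcal P_j$ consists of two kinds of pairs.

*Lattice boxes.* For each $u$ in a maximal $4^{-j}$-separated subset of the unit sphere, fix a cubic lattice of mesh $4^{-j}$ with one axis parallel to $u$. Include $(P,P)$ for every half-open box $P\subset B_{4^j}$ with vertices in this lattice and edges parallel to its axes.

*Radial cells.* Take a maximal $2^{-j}$-separated set of unit vectors. Divide the shell $B_{2^j}\setminus B_{2^{j-1}}$, or $B_2$ when $j=1$, into cells according to the nearest of these directions. For a cell $T$ with direction $u_T$, put $r_T=2^j$. The cell lies in a box $P_T$ with axis $[0,r_Tu_T]$ and a cubic cross-section of side $2$. Include $(T,P_T)$.

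### 4.1 Proof of Lemma 3.1

We use facts (F1)–(F3) of the Appendix. In rescaled coordinates, the design points that arrive by time $n_k$, or by time $n_{k+1}$, form a Poisson process of intensity $\asymp N$ on $D$.

By John's theorem and rounding, there is a list of $h^{-C}$ boxes such that each thick set lies between two listed boxes of volume comparable to its own. Each box $P$ needed here has $N|P|\ge ch^{-3/2}$, by (5). Poisson tail bounds, a union bound and the Borel–Cantelli lemma give part 1. The same tail bounds and the continuity of $f_X$ at $0$ give the convergence of $\mu$.

For part 2, apply (F3), and (F2) with $x=C\log n_k$, to each listed box. This gives
$$|\eta(A')|\le\frac{(N|A|)^{1-\alpha}}{Nh}(\log n)^C=|A|\,(h|A|)^{-\alpha}\cdot h^{-1}(N/h)^{-\alpha}(\log n)^C.$$
By (5), $h^{-1}(N/h)^{-\alpha}\le Ch^{1/(d+1)}$. Since $1/(d+1)>3b$, part 2 follows.

For part 3, put $M=CN(1+|P|)$ and $x=C(j+\log k)$. Then $x\le M$ for large $k$. By (F1) and (F2), outside an event of probability $Ce^{-x}$, the inequality
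$$Nh\,|\eta(f1_A)|\le C\big(\Gamma(M)+\sqrt{Mx}\big)\|f\|_P$$
holds for all convex $f$ and all $n$ in block $k$. The failure probabilities are summable over the pairs, over $j$ and over $k$. Now use (5).

Finally, the points that arrive during block $k$ have intensity at most $\theta_kN$, where $\theta_k=C/\log k$. The same argument bounds their contribution on $Q_R$ by
$$\frac{C\,\Gamma(C\theta_kN)+C\sqrt{\theta_kN\log k}}{Nh}.$$
This tends to zero by Lemma A.1 and (5). $\square$

### 4.2 Proof of Lemma 3.2

We may assume that $R\le C/h$ and $s>R^{-b}$. Put
$$f=\Psi_n-\ell,\qquad w=(-f)_+,\qquad S=\max w\ge s.$$
Let $A$ be the convex set $\{w>0\}$, and let $L\ge l$ be its diameter.

By (7), $S\le C\Lambda$ and $f\le C\Lambda$ on $B_\Lambda$. If $y$ maximizes $w$ and $\theta=cS/\Lambda$, convexity gives $(1-\theta)y+\theta B_\Lambda\subset A$. So $A$ contains a ball of radius $cS$. In particular,
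$$S\le CL,\qquad|A|\ge cLS^{d-1}.$$
If $L<1$, the first inequality finishes the proof. Assume that $L\ge1$.

The convex set $\{w\ge S/2\}$ contains $(y+A)/2$, and it is thick because $S\ge ch^b$. Since $e_n\le-w$ on $A$, inequality (6) and Lemma 3.1(1) give
$$cS^2|A|\le\mu(w^2)\le|\eta(w)|.\tag{10}$$

*Case 1: $A\subset B_\Lambda$.* Choose $j$ so that $2^j$ is comparable to a large constant multiple of $R+L$. Then $4^{-j}$ is small compared with $S/L$. The set $A$ contains a ball of radius $cS$ and a point at distance at least $L/3$ from its center. It therefore has a chord of length $cL$ in one of the lattice directions $u$ of $\mathcal P_j$.

The projection of $A$ along $u$ has $(d-1)$-volume at most $C|A|/L$, and it contains a ball of radius $cS$. Tile space by lattice columns parallel to $u$, of width comparable to a small multiple of $S$. With $V=LS^{d-1}$, at most $C|A|/V$ columns meet $A$.

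In each such column, take the shortest lattice section $P$ that contains its part of $A$. Then $|P|\le CV$ and $P\subset B_{2\Lambda}$, and every point of $P$ is within $CS$ of $A$. Hence $|f|\le CS$ on $P$, by (7). Since $w=f_+-f$ is a difference of convex functions, Lemma 3.1(3) and (10) give
$$S\le C\sqrt j\,\frac{(1+V)^{1-a}}{V}.$$
If $V\ge1$, this implies $S^{1+a(d-1)}L^a\le C\sqrt j$. If $V<1$, it implies $S^dL\le C\sqrt j$. In either case,
$$S\le C\sqrt{\log(R+L)}\,L^{-1/(3d)}\le C\sqrt{\log R}\,(1+l)^{-1/(4d)}.$$
Since $l\le2R$, the conclusion follows.

*Case 2: $A\not\subset B_\Lambda$.* Apply Lemma 3.1(2) to the level sets of $w$. Together with (10), this gives
$$S\le Ch^{3b}(hLS^{d-1})^{-\alpha}.$$
As $hL\le C$ and $\alpha\le1+\alpha(d-1)\le3$, we deduce that $S\,hL\le Ch^b$.

In this case $R+L\ge\Lambda$. If $R\ge\Lambda/2$, then $s(1+l)\le2SL\le CR^{1-b}$. Otherwise $L\ge\Lambda/2$, and then $S\le Ch^b\le CR^{-b}$, which also suffices. $\square$

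### 4.3 Proof of Lemma 3.3

Lemma 3.2, applied with $\ell=0$ and the segment $\{0\}$, gives $\tau=\Psi_n(0)\ge-C$.

Put $m=\max\{\tau,1\}$ and fix $t_0\in(0,1/4]$. Constants in this proof may depend on $t_0$. Let $\mathcal T_t$ be the set of radial cells that meet $\Omega_t$, and put
$$V(t)=\sum_{T\in\mathcal T_t}r_T.$$
We first prove that
$$V(t+\delta m)\le C\delta^{-(d+1)}V(t)^{1-b/d}\tag{11}$$
whenever $t\ge t_0m$ and $h^b\le\delta\le t_0$. We may assume that $t'=t+\delta m<\tau$. By (6),
$$\mu\big(v_t(e_n)_+\big)\le\eta(v_t)+\mu\big(v_t(e_n)_-\big).\tag{12}$$
We estimate the three terms in turn.

*The noise term.* On $P_T$, the Lipschitz homogeneous function $\Xi_t$ is within $C$ of the linear function $\Xi_t(u_T)\langle u_T,\cdot\rangle$. Subtract this linear function from both $\Xi_t+v_t$ and $\Xi_t$. This writes $v_t$ on $P_T$ as a difference of convex functions bounded by $Cm$. By Lemma 3.1(3),
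$$|\eta(v_t)|\le Cm\sum_{T\in\mathcal T_t}r_T^{1-b}.$$

*The negative part.* Fix $u$ and put $\rho=\rho_t(u)$. Suppose that $e_n(ru)=-s<0$ for some $r<\rho$, and let $\ell$ support $\Phi_n$ at $ru$.

Along the ray, $t+\Xi_t-\ell$ is affine, positive at $0$ and negative at $ru$. It is therefore decreasing. Since $v_t$ is nonincreasing, $\Psi_n-\ell\le-s$ on $[ru,\rho u]$. Lemma 3.2 now gives
$$(e_n)_-(ru)\le C\,\frac{(1+\rho)^{1-b}}{1+\rho-r}\qquad(0\le r<\rho).\tag{13}$$
By Lemma 2.1(2), $v_t(ru)\le m(1+\rho-r)/(1+\rho)$. Hence $v_t(e_n)_-\le Cm(1+|x|)^{-b}$ on $\Omega_t$.

We have $\mu(T)\le Cr_T$, and shell $j$ has at most $C2^{j(d-1)}$ cells. The right side of (12) is therefore at most
$$Cm\sum_{T\in\mathcal T_t}r_T^{1-b}\le Cm\sum_{j\ge1}2^{-jb}\min\{V(t),2^{jd}\}\le Cm\,V(t)^{1-b/d}.\tag{14}$$

*The positive part.* The function $F=t+\Xi_t-\Phi_n$ is $C$-Lipschitz and concave along rays. On $\Omega_t$ it equals $e_n-v_t$. We have $F(0)=t$, and (13) gives $F(\rho_t(u)u/2)\ge-Cm$. By concavity, there is a constant $\kappa\in(0,1/2]$ such that $F\ge t_0m/2$ on $\kappa\Omega_t$.

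For each $T\in\mathcal T_{t'}$, choose $x_T\in T\cap\Omega_{t'}$. By Lemma 2.1(3), $v_t\ge\delta m/2$ on the segment $[\kappa x_T/2,\kappa x_T]$. Let $A_T$ be the $c\delta$-neighborhood of this segment. If $c$ is small, the Lipschitz bounds give
$$v_t\ge\delta m/4,\qquad F\ge t_0m/4\qquad\text{on }A_T.$$
In particular $A_T\subset\Omega_t\subset D$, and $e_n\ge t_0m/4$ on $A_T$. The set $A_T$ is thick and has volume at least $c\delta^dr_T$.

Each point $y$ belongs to at most $C$ of the sets $A_T$. Indeed, apart from boundedly many cells, $y\in A_T$ forces $r_T\asymp|y|$ and $\big|u_T-y/|y|\big|\le C/r_T$. By Lemma 3.1(1), the left side of (12) is thus at least $cm^2\delta^{d+1}V(t')$. Together with (14) and $m\ge1$, this proves (11).

*Iteration.* We iterate over levels, in the manner of De Giorgi. Put $V_i=V(t_0m(1+2^{-i}))$ and $\vartheta=1-b/d$. If $V_0>0$, then (11) gives
$$\log V_i\le C(i+1)+\vartheta\log V_{i+1}$$
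as long as $t_02^{-i-1}\ge h^b$. Also $V_i\le Ch^{-d}$ for every $i$.

Take $I$ to be a large constant multiple of $\log\log(1/h)$, so that $\vartheta^I\log V_I\le1$. For large $n$, the first $I$ steps are permitted. Hence
$$\log V_0\le1+C\sum_{i\ge0}(i+1)\vartheta^i\le C.$$
It follows that $\Omega_{2t_0m}$ lies in a ball whose radius depends only on $t_0$ and the model.

If $\tau>1$, take $t_0=1/4$. The Lipschitz function $v_{\tau/2}$ equals $\tau/2$ at the origin and vanishes outside a fixed ball. Thus $m$ is bounded by a constant $m_0$. For a given $t>0$, it remains to take $t_0=\min\{1/4,t/(2m_0)\}$. $\square$

### 4.4 Proof of Lemma 3.4

Fix a unit vector $u$, a radius $r>R_t$ and $0<\varepsilon\le r_0$. Since (3) is nondecreasing beyond $\rho_t(u)$, for large $n$ we have
$$\frac{\Psi_n(ru)-t}{r}\le\frac{\hat\phi_n(\varepsilon u)-th}{\varepsilon}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. This gives $\Psi(ru)\le t+H(ru)$. Along each ray, $\Psi-H$ is therefore convex and bounded above, hence nonincreasing. In particular $\Psi-H\le\Psi(0)$.

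Suppose that $\Psi(x)-H(x)=-2s<0$ at some $x\ne0$. Choose $p\in K$ with $\langle p,x\rangle=H(x)$. For each fixed $\lambda>1$, eventually $\Psi_n\le\langle p,\cdot\rangle-s$ on $[x,\lambda x]$. For large $\lambda$ this contradicts Lemma 3.2. Hence $\Psi\ge H$.

Finally, fix $R$. By convexity along rays, eventually
$$\Psi_n(ru)\ge-C+r\big(H(u)-C/R\big)\qquad(r\ge R,\ |u|=1).\tag{15}$$
Since $H(u)\ge c$, taking $R$ large proves the last assertion. $\square$

### 4.5 Proof of Lemma 3.5

Almost surely, all but finitely many blocks contain an arrival. By Lemma 3.1(4), it thus suffices to treat $(\eta_k)$. Condition on the arrival times and the design.

For a compactly supported dyadic step function $f$, the variable $\eta_k(f)$ is centered normal with variance
$$\frac{\|f\|_2^2+o(1)}{2\log k}.$$
By the Borel–Cantelli lemma, $\limsup|\eta_k(f)|\le\|f\|_2$ simultaneously for all such $f$ with rational values. A diagonal argument now extracts, from any subsequence, one along which $\eta_k(f)\to\int fg$ for all dyadic step functions, with $\|g\|_2\le1$.

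Next take a bounded, equi-Lipschitz family of convex functions on $Q_R$. Let $\pi_jf$ be the step function that agrees with $f$ at the centers of the dyadic cubes of side $2^{-j}$. The functions $f-\pi_jf$ are bounded by $C2^{-j}$, and their metric entropy in the supremum norm is at most $C\varepsilon^{-d/2}$ (Bronshtein, 1976).

As $d\le3$, Dudley's bound shows that $\sup_f|\eta_k((f-\pi_jf)1_{Q_R})|$ has mean $O((\log k)^{-1/2})$. By Gaussian concentration, its upper limit is almost surely at most $C2^{-j}$. Convergence on step functions therefore implies $\eta_k\to g$.

For the converse, fix $g$ with $\|g\|_2<1$, a number $\varepsilon>0$, and finitely many disjoint dyadic cubes $Q$. Let $k_i$ be the first $k$ with $n_k\ge i^i$. The observations that arrive by time $n_{k_{i-1}}$ contribute variance $o(1/\log i)$ to $\eta_{k_i}(Q)$. Their contribution thus tends to zero almost surely.

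The remaining contributions are independent over $i$ and $Q$, with variances $(|Q|+o(1))/(2\log i)$. The probability that all of them lie within $\varepsilon$ of the numbers $\int_Qg$ is at least $i^{-\|g\|_2^2-o(1)}$. These probabilities have an infinite sum, so the event occurs infinitely often. Apply this to a countable dense set of functions $g$ and diagonalize. $\square$

### 4.6 Proof of Lemma 3.6

Let $J$ be a Lipschitz convex function on $\mathbb R^d$ that equals $|x|^2$ on $Q_2$. Choose $\kappa>0$ with $\kappa J\le H/2$, and put
$$q=\|H\|_{Q_1}+1+\kappa+\kappa J.$$
Then $q+\kappa\beta$ is convex for every $\beta\in\mathcal B$.

For $\delta\le1$, let $\mathcal N_\delta$ be the class of convex functions within $\delta$ of $H$ on $Q_{2R}$. As in (15), we can fix $R$ so large that each of them exceeds $q$ outside $Q_R$.

Suppose that $\Psi_n\in\mathcal N_\delta$. Then
$$(q+\kappa\beta-\Psi_n)_+=(q-\Psi_n)_++\kappa\beta.$$
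Apply (6) to this perturbation. Since $e_n\le\delta$ on its support,
$$\kappa\sup_{\beta\in\mathcal B}\eta(\beta)\le C\delta+\sup_{F\in\mathcal N_\delta}\big|\eta\big((q-F)_+\big)\big|.\tag{16}$$

We show that (16) eventually fails if $\delta$ is small. By Lemma 3.1(4), we may replace $\eta$ by $\eta_k$. By (F2) with $x=2\log k$, we may then replace both suprema by their expectations. The errors are almost surely $o(1)$, because $\sqrt{N\log k}=o(G(N))$ and $Nh\asymp G(N)$. By (F1) and Lemma A.1, the expectation on the left is at least a constant $c_1>0$ that does not depend on $\delta$.

On the right, the fixed function $(q-H)_+$ contributes $O(\sqrt N/G(N))=o(1)$. By the Gaussian contraction principle (Ledoux and Talagrand, 1991, Corollary 3.17), the remainder is at most a constant times
$$E_\delta=\mathbf E\sup_{F\in\mathcal N_\delta}\big|\eta_k\big((F-H)1_{Q_R}\big)\big|.$$
We bound $E_\delta$ using the fact that $H$ is linear along rays.

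Take $\delta=l^2$, where $1/l$ is an integer. Split $Q_R$ into $2d$ pyramids with apex at the origin. It suffices to treat
$$\{r(1,y):0\le r\le R,\ y\in[-1,1]^{d-1}\}.$$
Cut $[-1,1]^{d-1}$ into cubes $Q$ of side $l$. By (F4), there are numbers $o_Q$ with $\sum_Qo_Q\le Cl^{3-d}$ such that $H$ is within $Co_Q$ of a linear function on the cone over the doubled cube $2Q$, for $r\le R$.

For $i\ge0$, consider the part of the cone over $Q$ with $2^{-i-1}R<r\le2^{-i}R$. It lies in a box of volume $C2^{-id}l^{d-1}$ that is contained in the cone over $2Q$. On that box, $F-H$ is a difference of convex functions bounded by $C(o_Q+\delta)$. By (F1) and Lemma A.1,
$$E_\delta\le C\sum_{Q}\sum_{i\ge0}(o_Q+\delta)\big(2^{-id}l^{d-1}\big)^{1-2/d}\le Cl^{3-d}\,l^{(d-1)(1-2/d)}=C\delta^{1/d}.$$
Thus (16) would imply $c_1\le C\delta^{1/d}+o(1)$. This is false for a small fixed $\delta$ and all large $n$. $\square$

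## Appendix

### A.1 Standard tools

**(F1) Monotonicity.** The expected supremum of a Poisson sum with centered independent marks does not decrease when the intensity measure is increased. This follows from superposition and Jensen's inequality. In particular, suppose that the intensity is at most $M$ and that $A\subset P$ for a box $P$. The expected supremum over the functions $f1_A$, with $f$ convex and $\|f\|_P\le1$, is then at most $\Gamma(M|P|)$.

**(F2) Concentration.** Consider functions bounded by $1$ that vanish outside a set with expected count at most $M$, where $M\ge1$. Let $Z$ be the supremum of their sums with standard normal marks, with or without absolute values. Then
$$\operatorname{Var}Z\le CM,\qquad\mathbf P\big(|Z-\mathbf EZ|>C\sqrt{Mx}\big)\le2e^{-x}\quad(0\le x\le M).$$
This is the martingale argument of Yurinskii (1976). Split the process into $\lceil M\rceil$ independent copies, each with expected count at most one. Resampling one copy changes $Z$ by at most the sum of the old and new absolute marks, and this sum has bounded exponential moments. Bernstein's inequality for martingales gives the claim.

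For suprema of absolute values, Lévy's inequality extends the upper tail bound to the maximum over all earlier times, at the cost of a factor of two.

**(F3) Convex sets.** For $M\ge2$,
$$\mathbf E\sup\{|W_M(1_A)|:A\subset[0,1]^d\text{ convex}\}\le CM^{1-\alpha}(\log M)^C.$$
Indeed, the mean discrepancy of $m$ uniform points with respect to convex sets is $O(m^{-\alpha})$ up to logarithms. This is due to Stute (1977) for $d\ge3$ and follows from the finite bracketing integral for $d\le2$. By symmetrization and contraction, Gaussian marks cost at most another logarithm.

**(F4) Oscillations.** Cut a fixed cube of $\mathbb R^j$ into cubes $Q$ of side $l\le1$. Let $F$ be convex on $\mathbb R^j$ and $C$-Lipschitz within distance $j$ of the cube. Let $o_Q$ be the maximum over $2Q$ of the difference between $F$ and a supporting plane at the center of $Q$. Then
$$\sum_Qo_Q\le Cl^{2-j}.$$
To see this, enclose $2Q$ in a cross-polytope of radius $jl$. This bounds $o_Q$ by the sum of the $j$ coordinate second differences of $F$ with step $jl$ at the center. These differences telescope to $O(l)$ along each of the $O(l^{1-j})$ grid lines.

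### A.2 Gaussian sums over convex functions

**Lemma A.1.**

1. *If $d\le3$, then $\Gamma(M)\le C\sqrt M$ for all $M>0$.*
2. *If $d\ge4$, then $G$ is continuous, $\Gamma\le CG$, and $G(\theta M)\le C\theta^{1-2/d}G(M)$ for $0<\theta\le1$ and $M>0$.*
3. *Let $M\ge2$. If $d\ge5$, then $G(M)\asymp M^{1-2/d}$. If $d=4$, then $c\sqrt{M\log M}\le G(M)\le C\sqrt M\log M$.*
4. *If $d\ge4$, then $G(\lambda M)\le C\lambda^{1-1/d}G(M)$ for $\lambda,M\ge1$.*

**Proof.** Let $\Gamma_0$ be the analogue of $\Gamma$ for functions that are also $1$-Lipschitz. This class has entropy at most $C\varepsilon^{-d/2}$ in the supremum norm (Bronshtein, 1976). Dudley's bound, truncated when $d\ge4$, gives
$$\Gamma_0(M)\le C\begin{cases}\sqrt M,&d\le3,\\ \sqrt M\log(2+M),&d=4,\\ M^{1-2/d},&d\ge5.\end{cases}\tag{17}$$
Split each side of the unit cube dyadically toward its endpoints. On each resulting product box, a convex function bounded by $1$ on the cube is $C$-Lipschitz after affine normalization. Hence
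$$\Gamma(M)\le C\sum_{i_1,\dots,i_d\ge1}\Gamma_0(2^{-i_1-\dots-i_d}M).\tag{18}$$
This proves part 1.

*Part 2.* By superposition, $G$ is nondecreasing and subadditive. Also $0<G(M)\le M$, so $G$ is continuous. Placing rescaled members of $\mathcal B$ in the $m^d$ subcubes of side $1/m$ gives
$$G(m^dM)\ge m^{d-2}G(M).$$
This implies the bound on $G(\theta M)$.

Extend a function $f$ of the Lipschitz class to a $1$-Lipschitz convex function on $\mathbb R^d$. For a large constant $C_0$, the convex function $\max\{f,|x|^2-C_0\}$ equals $f$ on the unit cube and equals $|x|^2-C_0$ outside a fixed ball. Its difference from $|x|^2-C_0$ is therefore a translated and rescaled member of $\mathcal B$. By (F1) and the symmetry of the marks, $\Gamma_0(M)\le CG(CM)\le CG(M)$. Now (18) gives $\Gamma\le CG$.

*Part 3.* The functions $\beta+|x|^2$ are uniformly Lipschitz on bounded sets, so $G\le C\Gamma_0$. Thus (17) gives the upper bounds, and part 2 gives the lower bound for $d\ge5$.

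For $d=4$ we adapt the multiscale construction of Ajtai, Komlós and Tusnády (1984). Let
$$\beta_0(x)=\prod_{i=1}^4\big((x^i-\tfrac13)(\tfrac23-x^i)\big)_+^3.$$
For a triadic cube $Q\subset[0,1]^4$ of side $3^{-j}$ with lower corner $x_Q$, put $\beta_Q(x)=9^{-j}\beta_0(3^j(x-x_Q))$. Use the generations $0\le j<J$, where $J=\lfloor\frac12\log_{81}M\rfloor$, and list the cubes in order of generation. We may assume that $M$ is large.

Condition on the Poisson points and apply the Gram–Schmidt procedure. This writes
$$W_M(\beta_Q)=c_Q\xi_Q+\text{a linear combination of earlier }\xi\text{'s},$$
with $c_Q\ge0$ and independent standard normal variables $\xi_Q$. If $c_Q=0$, take an auxiliary variable for $\xi_Q$.

On $Q$, all earlier functions are polynomials of degree at most $24$, whereas $\beta_Q$ is not a polynomial. The cube $Q$ has expected count at least $\sqrt M$. The law of large numbers therefore gives
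$$\mathbf Ec_Q\ge c\,9^{-j}(81^{-j}M)^{1/2}=c\,81^{-j}\sqrt M.$$

Starting from $F_0=0$, define
$$F_{j+1}=F_j+\sum_{Q\text{ of generation }j}\chi_Q\operatorname{sign}(\xi_Q)\,\beta_Q.$$
Here $\chi_Q=1$ if the Hessian of $F_j$ has Frobenius norm at most $C_0\sqrt J$ at the center of $Q$, and $\chi_Q=0$ otherwise.

The Hessian of $F_j$ is $C3^j$-Lipschitz, so it varies by at most $C$ on $Q$. It follows that the Hessian of $F_J$ is bounded everywhere by $C_0\sqrt J+C$. Thus $cF_J/\sqrt J\in\mathcal B$.

By orthogonality of martingale differences, the squared Hessian norm of $F_j$ at any point has conditional mean at most $CJ$. If $C_0$ is large, each $\chi_Q$ therefore equals $1$ with conditional probability at least $1/2$. Consequently,
$$\mathbf EW_M(F_J)\ge c\sum_Q\mathbf Ec_Q\ge cJ\sqrt M,$$
and $G(M)\ge c\sqrt{JM}$.

*Part 4.* For $d\ge5$ this follows from part 3. Let $d=4$ and $M\ge1$. Take intensity $m^4M$ and cut the unit cube into $m^4$ equal cubes $Q$. On each one, write $\beta+|x|^2$ as a supporting plane plus a convex remainder.

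The planes contribute at most $Cm^4\sqrt M$ to the expected supremum. By (F4), the norms of the remainders sum to at most $Cm^2$. Let $Z_Q$ be the supremum of $|W_{m^4M}(f1_Q)|$ over convex $f$ with $\|f\|_Q\le1$. The variance bound in (F2) gives
$$\mathbf E\max_QZ_Q\le\Gamma(M)+Cm^2\sqrt M.$$
Hence
$$G(m^4M)\le C_1m^2G(M)+C_1m^4\sqrt M.$$
Fix an integer $m\ge\max\{2,2C_1\}$. Since $G(M)/\sqrt M\to\infty$, we obtain $G(m^4M)\le m^3G(M)$ for all large $M$. Iteration completes the proof. $\square$

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4:259–264.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.*, 17:393–398.

Chen, Y. and Wellner, J. A. (2016). On convex least squares estimation when the truth is linear. *Electron. J. Stat.*, 10:171–209.

Dümbgen, L., Freitag, S. and Jongbloed, G. (2004). Consistency of concave regression with an application to current-status data. *Math. Methods Statist.*, 13:69–81.

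Dümbgen, L., Wellner, J. A. and Wolff, M. (2016). A law of the iterated logarithm for Grenander's estimator. *Stochastic Process. Appl.*, 126:3854–3864.

Einmahl, U. and Mason, D. M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields*, 107:283–311.

Ghosal, P. and Sen, B. (2017). On univariate convex regression. *Sankhyā A*, 79:215–253.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.*, 29:1653–1698.

Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.*, 52. arXiv:2006.02044.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

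Liao, Z., Dai, S., Lim, E. and Kuosmanen, T. (2024). Overfitting reduction in convex regression. arXiv:2404.09528.

Lim, E. and Glynn, P. W. (2012). Consistency of multidimensional convex regression. *Oper. Res.*, 60:196–208.

Mammen, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Ann. Statist.*, 19:741–759.

Meyer, M. and Werner, E. (1998). The Santaló-regions of a convex body. *Trans. Amer. Math. Soc.*, 350:4569–4591.

Seijo, E. and Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.*, 39:1633–1657. Numbering as in arXiv:1003.4765.

Strassen, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete*, 3:211–226.

Stute, W. (1977). Convergence rates for the isotrope discrepancy. *Ann. Probab.*, 5:707–723.

Yurinskii, V. V. (1976). Exponential inequalities for sums of random vectors. *J. Multivariate Anal.*, 6:473–499.

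*Risk and bias of least squares in convex and Lipschitz regression.* Preprint, arXiv:2612.35456.

*On the risk of convex least squares at a strongly convex function.* Preprint, arXiv:2612.45956.
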